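\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oneT}{\mathbf{1}^{\rm T}}
\newcommand{\osc}{\operatorname{osc}}
\allowdisplaybreaks

\begin{document}

\title{\huge Bounded Time-Varying Delays Preserve Semistability of Monotone Compartmental Systems, but Not of All Monotone Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study globally Lipschitz monotone systems that may have a continuum of equilibria and whose delays are bounded and measurable. The delays need not be small, slowly varying, or convergent. Our main result concerns compartmental systems, in which the net production of mass is a nonincreasing function of the state. If such a system has an equilibrium, then every solution converges and every equilibrium is Lyapunov stable. The overshoot is bounded in terms of the dimension and the product of the Lipschitz constant and the delay bound. No connectivity, homogeneity, or prior stability is assumed, and the delays need not conserve mass. For a general cooperative vector field, we give necessary and sufficient delay-free conditions for all of its monotone delay realizations to have stable equilibria and convergent bounded solutions. Semistability without delay is not sufficient: we construct a semistable planar monotone system that is destabilized by every positive constant delay.
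\end{abstract}

\section{Introduction}

A network that redistributes a conserved quantity usually has a continuum of equilibria. The appropriate stability notion is then semistability: equilibria are Lyapunov stable, and nearby solutions converge to a limit that may depend on the initial data. When the nodes act on outdated information, a typical model is
\begin{equation}\label{net}
\dot x_i(t)=\sum_{j\ne i}\sigma_{ij}\big(x_j(t-\tau_{ij}(t))\big)-\sum_{j\ne i}\sigma_{ji}(x_i(t))-\sigma_{0i}(x_i(t)),\qquad i=1,\dots,n,
\end{equation}
where the flow laws $\sigma_{ij}$ are nondecreasing.

Convergence theorems for such networks are classical when the delays are absent \cite{MKO} or constant \cite{LA,GE,CHHR}. With constant delays, the mass in the nodes together with the mass in transit obeys an exact balance law. Nonautonomous models have been treated when a law of this kind is retained \cite{MNO}. In (\ref{net}), however, a varying delay lets a node read one part of its neighbor's history repeatedly and skip another. Mass can therefore be created on every link, and it is not evident that solutions are even bounded.

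Hui \cite[Theorem 3.1]{Hui} approached semistability under time-varying delays through a limiting system with constant delays. His theorem for mass-conserving nonlinear networks \cite[Theorem 3.4]{Hui} requires the delays to converge. It also takes Lyapunov stability of the delayed network as a hypothesis, to be checked separately, for instance with a Razumikhin function. This leaves the question of whether the structure of the network can supply both stability and convergence, whatever the bounded delays are.

Two related situations are well understood. In consensus protocols, every interval containing the initial history is invariant, so stability is immediate, and convergence is known under weak assumptions \cite{PC}. For an \emph{asymptotically} stable equilibrium of a monotone system, insensitivity to time-varying delays was proved for linear systems in \cite{LYW}, for homogeneous systems in \cite{FCJ}, and for general nonlinear systems in \cite{FBJ}. Both theories rely on invariant boxes, which need not exist around a semistable equilibrium. In the system $\dot x_1=-x_1$, $\dot x_2(t)=x_1(t-h)$, the constant history $(\delta,0)$ leads to the limit $(0,(1+h)\delta)$. Invariant boxes and the usual Razumikhin test give estimates independent of $h$, so neither covers even this example.

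In this paper we answer the question for globally Lipschitz monotone systems. Theorem~\ref{main} shows that a monotone compartmental system with an equilibrium is semistable under all bounded measurable delays, and that all its solutions converge. Theorem~\ref{crit} characterizes, by delay-free conditions, the cooperative vector fields for which every monotone way of inserting bounded delays gives stable equilibria and convergent bounded solutions. Example~\ref{counter} shows that the insensitivity theorem of \cite{FBJ} becomes false when asymptotic stability is replaced by semistability. The proofs have two parts. We first dominate the delay system by an ordinary differential equation in which increasing coordinates move a fixed factor faster than decreasing ones. We then bound the arc length of its solutions in the compartmental case by induction on the dimension.

\section{Mathematical Preliminaries}

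We write $|x|$ for the maximum norm on $\R^n$, $|x|_1$ for the sum norm, and $\one=[1,\dots,1]^{\rm T}$. Inequalities, the maximum $x\vee y$, and the minimum $x\wedge y$ are componentwise. We put $x^+=x\vee0$ and $x^-=(-x)^+$. The space $\mathcal C$ of continuous maps $[-h,0]\to\R^n$ carries the supremum norm $\|\cdot\|$. A map $F:\R^n\to\R^n$ is \emph{cooperative} if $x\le y$ and $x_i=y_i$ imply $F_i(x)\le F_i(y)$. If $F$ is also $L$-Lipschitz, then
\begin{equation}\label{coop}
F_i(x)\le F_i(y)+L(y_i-x_i)\qquad\text{whenever }x\le y .
\end{equation}
In particular, $x\mapsto F(x)+\mu x$ is nondecreasing for $\mu\ge L$.

As in \cite{Hui}, we consider
\begin{equation}\label{DS}
\dot x(t)=f(x(t))+g\big(x(t-\tau_1(t)),\dots,x(t-\tau_m(t))\big).
\end{equation}
The following assumptions are in force throughout.

\begin{assumption}\label{A1}
Each $\tau_k$ is measurable and takes values in $[0,h]$, where $h>0$.
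\end{assumption}

\begin{assumption}\label{A2}
The map $f$ is cooperative, and $g$ is nondecreasing in each argument. They are globally Lipschitz in the maximum norm, with constants $L_f$ and $L_g$. We put $L=L_f+L_g$ and take $L>0$.
\end{assumption}

Each initial time $t_0\ge0$ and history $\phi\in\mathcal C$ determine a unique solution. It is locally Lipschitz on $[t_0,\infty)$ and satisfies (\ref{DS}) almost everywhere \cite{HV}. The delay-free vector field
\[
F(x):=f(x)+g(x,\dots,x)
\]
is cooperative and $L$-Lipschitz, and its zeros are the equilibria of (\ref{DS}). Any system (\ref{DS}) that satisfies the two assumptions, for some $m$, $h$, and $L$, and has delay-free field $F$ is called a \emph{delay realization} of $F$.

\begin{definition}
An equilibrium $p$ is \emph{Lyapunov stable} if for all $t_0\ge0$ and $\varepsilon>0$ there is $\delta>0$ such that $\|\phi-p\|\le\delta$ implies $|x(t)-p|\le\varepsilon$ for $t\ge t_0$. The stability is \emph{uniform} if $\delta$ does not depend on $t_0$. The system is \emph{semistable in the large} if every equilibrium is Lyapunov stable and every bounded solution converges to an equilibrium.
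\end{definition}

Solutions that start near a stable equilibrium are bounded. Hence semistability in the large implies semistability relative to $\mathcal C$ in the sense of \cite{Hui}.

We use the standard comparison principle \cite{Smith} in the following form, where $R[x](t)$ denotes the right-hand side of (\ref{DS}).

\begin{lemma}\label{comp}
Let $x$ and $v$ be continuous on $[t_0-h,t_1]$ and Lipschitz on $[t_0,t_1]$, with $x\le v$ on $[t_0-h,t_0]$. Suppose that $\dot x_i\le R_i[x]$ and $\dot v_i\ge R_i[v]$ for almost every $t$ and each $i$ with $x_i(t)>v_i(t)$. Then $x\le v$ on $[t_0,t_1]$.
\end{lemma}

\begin{IEEEproof}
Let $y(t)=\max_{s\le t}|(x(s)-v(s))^+|$. If $x_i(t)>v_i(t)$, then $R_i[x](t)\le R_i[x\vee v](t)\le R_i[v](t)+Ly(t)$. Thus $y(t)\le L\int_{t_0}^ty(s)\,{\rm d}s$, and Gronwall's inequality gives $y=0$.
\end{IEEEproof}

With $g=0$, the lemma applies to cooperative ordinary differential equations and shows that their flows preserve order.

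\section{Main Results}

\subsection{General Results for Monotone Time-Delay Systems}

In a monotone system, old information can hold back a decreasing coordinate while an increasing one proceeds at full speed. This suggests the delay-free equations
\begin{equation}\label{skew}
\dot u=F^{\kappa}(u):=\kappa F(u)^+-F(u)^-,\qquad\kappa>0 .
\end{equation}
Let $S^\kappa_t$ be the flow of (\ref{skew}). Let $P_t$ and $Q_t$ be the flows of $\dot u=F(u)^+$ and $\dot u=-F(u)^-$. All three fields are cooperative and Lipschitz, and they vanish at the equilibria of $F$.

The reflection $x\mapsto-x$ preserves Assumption~\ref{A2} and replaces $F(x)$ by $-F(-x)$. Up to a constant change of time scale, it replaces $\kappa$ by $1/\kappa$ in (\ref{skew}). It therefore suffices to prove upper bounds.

\begin{lemma}\label{split}
Let $z\in\R^n$, $\kappa>0$, and let $x$ be Lipschitz on $[0,T]$.
\begin{enumerate}
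\item[(a)] If $x\ge z$ and $\dot x\ge F^\kappa(x)$, then $x(t)\ge P_{\kappa t}z$. If $x\le z$ and $\dot x\le F^\kappa(x)$, then $x(t)\le Q_tz$.
\item[(b)] For all $t\ge0$, $P_{\kappa t}Q_tz\le S^\kappa_tz\le Q_tP_{\kappa t}z$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The path $v(t)=P_{\kappa t}z$ is nondecreasing. We claim that $v_i(t)>z_i$ implies $F_i(v(t))\ge0$. If not, let $s>0$ be the first time at which $v_i(s)=v_i(t)$. Then $F_i(v(s))\le F_i(v(t))<0$, so $v_i$ is constant near $s$, which contradicts the choice of $s$. Consequently $\dot v_i=F^\kappa_i(v)$ wherever $v_i>x_i$, and Lemma~\ref{comp} gives $v\le x$. The second assertion follows in the same way with the inequalities reversed.

(b) For $s\in[0,t]$, Lemma~\ref{comp} gives $Q_tz\le Q_sz\le S^\kappa_sz\le P_{\kappa s}z\le P_{\kappa t}z$. Apply (a) to $x(s)=S^\kappa_sz$ with these two constant bounds.
\end{IEEEproof}

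The next lemma takes the place of a limiting delay system.

\begin{lemma}\label{dom}
Put $\kappa=2n(1+2Lh)$, $H=2nh$, and $\beta=H/\kappa$. If a solution of (\ref{DS}) satisfies $x\le z$ on $[t_0-h,t_0]$, then
\[
x(t)\le S^\kappa_{k\beta}P_Hz\qquad\text{for }t\in[t_0+kH,\,t_0+(k+1)H],\quad k=0,1,\dots
\]
\end{lemma}

\begin{IEEEproof}
Shift time so that $t_0=0$. The path $y(t)=P_{\max(t,0)}z$ is nondecreasing, so $R[y]\le F(y)\le\dot y$ for $t>0$. By Lemma~\ref{comp}, $x\le\bar z:=P_Hz$ on $[-h,H]$.

Let $v=Q_\beta\bar z$ and $d=\bar z-v$, and number the coordinates so that $d_1\ge\dots\ge d_n\ge0$. For $s\in[0,\beta]$, (\ref{coop}) gives $F_i(Q_s\bar z)\ge F_i(v)-Ld_i$. Hence $d_i\le\beta(F_i(v)^-+Ld_i)$. Since $1/\beta=2L+1/h$,
\begin{equation}\label{neg}
F_i(v)\le-(L+1/h)d_i\qquad\text{whenever }d_i>0 .
\end{equation}

We show by induction on $i$ that $x_i\le v_i$ on $[(2i-1)h,H]$. This is clear if $d_i=0$. Otherwise, the assertions for the smaller indices give $x\le v+d_i\one$ on $[(2i-3)h,H]$. For almost every $t\in[(2i-2)h,H]$ with $x_i(t)\ge v_i$, it follows from (\ref{neg}) that
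\[
\dot x_i(t)\le R_i[x\vee v](t)\le F_i(v)+Ld_i\le-d_i/h .
\]
Thus $x_i\le v_i$ from time $(2i-1)h$ until time $H$, as claimed.

We have shown that $x\le Q_\beta P_Hz$ on $[H-h,H]$. Repeating the argument, we find that on $[kH,(k+1)H]$
\[
x\le P_H(Q_\beta P_H)^kz=(P_HQ_\beta)^kP_Hz\le S^\kappa_{k\beta}P_Hz ,
\]
where the last inequality is Lemma~\ref{split}(b).
\end{IEEEproof}

We turn to convergence.

\begin{definition}
An \emph{expanding box} of $F$ is a pair $a\le b$, $a\ne b$, such that $F(a)\le0\le F(b)$, and $F_i(a)<0<F_i(b)$ whenever $a_i<b_i$.
\end{definition}

\begin{lemma}\label{conv}
If every equilibrium of (\ref{DS}) is uniformly Lyapunov stable and $F$ has no expanding box, then every bounded solution converges to an equilibrium.
\end{lemma}

\begin{IEEEproof}
A bounded solution $x$ is Lipschitz on $[t_0,\infty)$. The locally uniform limits of its translates $x(t_k+\cdot)$, $t_k\to\infty$, therefore form a nonempty compact shift-invariant set of functions on $\R$. Let $\mathcal M$ be a minimal subset with these properties. Let $a_i$ and $b_i$ be the minimum and maximum of $y_i(0)$ over $y\in\mathcal M$.

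Every $y\in\mathcal M$ satisfies $y\le b$. On a given compact interval, the translates approximating $y$ eventually lie below $b+\varepsilon\one$. Using (\ref{coop}) for $f$ and the monotonicity of $g$, and passing to the limit in integrated form, we obtain
\[
\dot y_i\le F_i(b)+L(b_i-y_i)\qquad\text{a.e.}
\]
Suppose that $F_i(b)\le0$, and choose $y\in\mathcal M$ with $y_i(0)=b_i$. The nonnegative function $e^{Lt}(b_i-y_i(t))$ is nondecreasing. Hence $y_i=b_i$ on $(-\infty,0]$, which forces $F_i(b)=0$. The set of elements of $\mathcal M$ with $i$th component identically $b_i$ is closed and invariant, and it contains the limit points of $y(\cdot-k)$ as $k\to\infty$. It thus equals $\mathcal M$, and $a_i=b_i$.

This proves that $F(b)\ge0$, with strict inequality in every coordinate where $a_i<b_i$. Reflection gives the corresponding statement for $a$. Since there is no expanding box, $a=b$, and this point is an equilibrium. At arbitrarily late times the history of $x$ is arbitrarily close to it, so uniform stability implies $x(t)\to b$.
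\end{IEEEproof}

We can now state the general criterion.

\begin{theorem}\label{crit}
Let $F$ be cooperative and globally Lipschitz.
\begin{enumerate}
\item[(i)] An equilibrium $p$ is Lyapunov stable for every delay realization of $F$ if and only if it is Lyapunov stable for (\ref{skew}) for every $\kappa>0$. In that case it is uniformly Lyapunov stable for every delay realization.
\item[(ii)] Every delay realization of $F$ is semistable in the large if and only if every equilibrium is Lyapunov stable for (\ref{skew}) for every $\kappa>0$ and $F$ has no expanding box.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Sufficiency in (i), with uniformity, follows from Lemma~\ref{dom} with $z=p+\delta\one$ and from its reflection, because $|P_Hz-p|\le e^{LH}\delta$. Sufficiency in (ii) then follows from Lemma~\ref{conv}. In the rest of the proof, $L>0$ is a Lipschitz constant of $F$.

For necessity in (i), fix $\kappa>0$ and put $\beta=1/\kappa$ and $\mu=L/(1-e^{-L\beta})$. Consider the delay realization
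\[
f(x)=-\mu x,\qquad g(y,y')=F(y\vee y')+\mu(y\vee y'),\qquad \tau_1=0,\quad\tau_2(t)=t-\lfloor t\rfloor .
\]
Let $k\ge0$ be an integer and write $z=x(k)$. On $[k,k+1]$ a solution satisfies both $\dot x\ge F(x)$ and $\dot x\ge F(z)+\mu(z-x)$. The second inequality gives $x\ge z-F(z)^-/\mu$. On the other hand, $v(s)=Q_sz$ satisfies $v\le z$ and $\dot v\le F(v)\le F(z)+L(z-v)$, so that $Q_\beta z\le z-F(z)^-/\mu$. Hence $x\ge Q_\beta z$ on $[k,k+1]$. Lemma~\ref{split}(a), applied to $F^1=F$, yields $x(k+1)\ge P_1Q_\beta x(k)$.

Start this realization at time $0$ from the constant history $P_1z_0$. By Lemma~\ref{split}(b),
\[
x(k)\ge P_1(Q_\beta P_1)^kz_0\ge P_1S^\kappa_{k\beta}z_0\ge S^\kappa_tz_0\qquad\text{for }t\in[k\beta,(k+1)\beta].
\]
Stability of $p$ for the realization therefore gives $S^\kappa_tz_0\le p+\varepsilon\one$ for all $t\ge0$ when $z_0$ is close to $p$. Since $\kappa$ was arbitrary, reflection gives the lower bound.

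For necessity in (ii), it remains to exclude an expanding box $a\le b$. Let
\[
x(t)=a+\tfrac12(1+\cos\omega t)(b-a),
\]
and let $\hat F(y)=F(y)+Ly$. As $s$ runs through $[0,1]$, the value $\hat F_i(a+s(b-a))$ covers the interval $[La_i+F_i(a),\,Lb_i+F_i(b)]$. For small $\omega>0$, this interval contains $Lx_i(t)+\dot x_i(t)$ for all $i$ and $t$. Let $s_i(t)$ be the least $s$ at which that value is attained. Define $\tau_i(t)\in[0,2\pi/\omega)$ by $\omega(t-\tau_i(t))\equiv\arccos(2s_i(t)-1)$ modulo $2\pi$. These delays are measurable, and $x$ is a nonconstant periodic solution of the realization $\dot x_i(t)=-Lx_i(t)+\hat F_i(x(t-\tau_i(t)))$.
\end{IEEEproof}

\begin{remark}
For one given system (\ref{DS}), it is enough to check (\ref{skew}) for the two values $\kappa=[2n(1+2Lh)]^{\pm1}$ and to exclude expanding boxes. Necessity is asserted only for the family of all realizations. Stability of (\ref{skew}) for all $\kappa$ plays the role that D-stability plays for asymptotically stable systems in \cite{FBJ}. There it follows from asymptotic stability of $\dot x=F(x)$. Here it is an additional requirement, as the next example shows.
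\end{remark}

\begin{example}\label{counter}
Let $\chi(\xi)=e^\xi$ for $\xi\le0$ and $\chi(\xi)=(1-\xi)^+$ for $\xi\ge0$. Put $s_1=0$ and $s_{k+1}=s_k+2^k+1$. With $\bar y=\min(y^+,1)$, define
\[
\xi_k(s,y)=s-s_k-2^k\bar y,\qquad \Gamma(s,y)=\sup_{k\ge1}\frac{k}{k+1}\,2^{-k}\chi(\xi_k(s,y)).
\]
Let $\psi(x_1,x_2)=x_1\Gamma(-\ln x_1,x_2)$ for $0<x_1\le1$. Extend it by $0$ for $x_1\le0$ and by $\psi(1,x_2)$ for $x_1>1$. Since $0\le\chi\le1$, $|\chi'|\le1$, and $\chi'\le\chi$, the function $\psi$ is globally Lipschitz and nondecreasing in $x_1$. With $\rho(r)=r\min(|r|,1)$, the system
\begin{equation}\label{ce}
\dot x_1(t)=-\rho(x_1(t))-x_1(t)+x_1(t-h),\qquad \dot x_2(t)=\psi(x_1(t),x_2(t))
\end{equation}
satisfies Assumption~\ref{A2}. Its equilibria form the line $x_1=0$.

\emph{For $h=0$, every equilibrium is Lyapunov stable and every solution converges.} Indeed, $x_1$ tends monotonically to $0$, and $x_2$ is constant if $x_1\le0$. For $0<x_1\le1$, use $s=-\ln x_1$ as time, so that ${\rm d}x_2/{\rm d}s=\Gamma(s,x_2)$. On $[s_k,s_{k+1}]$, the terms of $\Gamma$ with index less than $k$ vanish. Those with index greater than $k$ are at most $2^{-k-1}e^{s-s_{k+1}}$. Hence $\Gamma\le2^{-k}k/(k+1)$ there, and ${\rm d}\xi_k/{\rm d}s\ge1/(k+1)$ along the solution. As $\int_\R\chi=3/2$, the increase of $x_2$ on this interval is at most $\frac32k2^{-k}+2^{-k-1}$. These bounds are summable, which gives convergence. Their tails tend to zero, which gives stability.

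\emph{For every $h>0$, the origin is unstable.} Take $k\ge1/h$ and $t_k=(1+h)e^{s_k}$, and put
\[
v_1(t)=\frac{1+h}{t+t_k},\qquad v_2(t)=2^{-k}\ln\Big(1+\frac{t^+}{t_k}\Big),\qquad t\ge-h .
\]
For $t\ge0$ we have $v_1\le1$ and
\[
-v_1(t)^2-v_1(t)+v_1(t-h)\ge\frac{-(1+h)^2+h(1+h)}{(t+t_k)^2}=\dot v_1(t).
\]
As long as $v_2\le1$, we also have $\xi_k(-\ln v_1,v_2)=0$. Thus
$\psi(v)\ge\frac{k}{k+1}2^{-k}v_1\ge2^{-k}v_1/(1+h)=\dot v_2$. By Lemma~\ref{comp}, the solution of (\ref{ce}) with history $v|_{[-h,0]}$ reaches $x_2=1$. The norm of this history tends to $0$ as $k\to\infty$.
\end{example}

\subsection{Specialization to Compartmental Systems}

We call the cooperative field $F$ \emph{compartmental} if
\begin{equation}\label{mass}
\oneT F(y)\le\oneT F(x)\qquad\text{whenever }x\le y .
\end{equation}
This includes the conservation law $\oneT F\equiv0$. Equation (\ref{skew}) does not inherit that law, because it multiplies mass by $\kappa$ at each transfer. We shall rank the states of different nodes on a common scale, in such a way that mass moves only from higher to lower levels, up to a small error. The following definition records this property. Here $\dot x_i^\pm$ means $(\dot x_i)^\pm$.

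\begin{definition}
Fix $\kappa\ge1$. A \emph{ladder} is a continuous nondecreasing map $e:\R\to\R^n$ each of whose components is onto $\R$. Let $w$ be a nonnegative integrable function. A Lipschitz map $x:[0,T]\to\R^n$ is a \emph{transfer path} for $e$ with \emph{input} $w$ if, for every level $\zeta\in\R$,
\begin{equation}\label{transfer}
\sum_{i:\,x_i(t)>e_i(\zeta)}\big(\dot x_i^+(t)-\kappa\dot x_i^-(t)\big)\le w(t)\qquad\text{for a.e. }t .
\end{equation}
On an interval $[s,t]$, its \emph{length}, \emph{net drop}, and \emph{total input} are
\[
\ell[s,t]=\int_s^t|\dot x|_1,\qquad\Delta[s,t]=|(x(s)-x(t))^+|_1,\qquad W[s,t]=\int_s^tw .
\]
We omit the interval when it is the whole domain.
\end{definition}

The next lemma is the central estimate of the paper. Its constant must not depend on the ladder, since flow laws with dead zones, saturation, or widely different rates produce very irregular ladders.

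\begin{lemma}\label{length}
There is a constant $C(n,\kappa)$ such that every transfer path in $\R^n$, for every ladder, satisfies
\[
\ell\le C(n,\kappa)(\Delta+W).
\]
\end{lemma}

\begin{IEEEproof}
We use induction on $n$. If $n=1$, a sufficiently low level in (\ref{transfer}) gives $\dot x^+\le w$, so $\ell\le\Delta+2W$. Let $n\ge2$, and suppose that the lemma holds in all lower dimensions with a constant $C\ge1$. The constants $C_1,C_2,\dots$ below depend only on $n$ and $\kappa$. We write
\[
X(y,\zeta)=|(y-e(\zeta))^+|_1
\]
for the \emph{excess} of $y\in\R^n$ over the level $\zeta$.

\emph{Step 1: cutting at a level.} The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. It follows that $x\vee e(\zeta)$ is a transfer path with input $w$. Subtracting the sums in (\ref{transfer}) at two levels shows that $x\wedge e(\zeta)$ is a transfer path with input $w+\kappa|\frac{\rm d}{{\rm d}t}(x\vee e(\zeta))|_1$. The lengths of these two paths add up to that of $x$, and so do their net drops. Also, a constant coordinate can be deleted from a transfer path. The induction hypothesis therefore gives two facts on any interval $[s,t]$.
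\begin{enumerate}
\item[(A)] If some coordinate satisfies $x_i\le e_i(\zeta)$ throughout, then $x\vee e(\zeta)$ has length at most $C(X(x(s),\zeta)+W[s,t])$.
\item[(B)] If, in addition, some coordinate satisfies $x_j\ge e_j(\zeta)$ throughout, then $\ell[s,t]\le C_1(\Delta[s,t]+W[s,t])$, where $C_1=2C+\kappa C^2$.
\end{enumerate}

\emph{Step 2: the excess grows by a bounded factor.} We prove that
\begin{equation}\label{growth}
X(x(T),\zeta)\le C_2\big(X(x(0),\zeta)+W\big)\qquad\text{for all }\zeta .
\end{equation}
Put $A=(1+2C_1)^{\lceil4nC\rceil}$, $M=nA+1$, and $K=4M$, and define
\[
V(y)=\min_{\theta\in\R}\big\{\oneT e(\theta)+KX(y,\theta)\big\}.
\]
The expression in braces tends to $+\infty$ as $\theta\to\pm\infty$, so the minimum exists. The function $V$ is Lipschitz, and $V(y)\ge\oneT y$. It suffices to prove, for every transfer path, that
\begin{equation}\label{goal}
\oneT x(T)\le V(x(0))+KAW .
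\end{equation}
Indeed, applying (\ref{goal}) to $x\vee e(\zeta)$ gives (\ref{growth}) with $C_2=KA$. We may add a positive constant to $w$ and later let it tend to zero, so we assume $\inf w>0$.

Let $\Phi(t)=V(x(t))-KAW[0,t]$ and $c^*=\oneT x(T)-KAW$. If (\ref{goal}) fails, then $\Phi(0)<c^*\le\Phi(T)$. For $c\in(\Phi(0),c^*)$, let $s$ be the last time at which $\Phi=c$. Then $s<T$ and
\begin{equation}\label{last}
\Phi(t)>\Phi(s)\qquad\text{for all }t\in(s,T].
\end{equation}
Since $\Phi$ is absolutely continuous, it maps null sets to null sets. We can thus choose $c$ so that $s$ is a Lebesgue point of $\dot x$. Let $\theta$ attain the minimum in $V(x(s))$, and let $\delta=X(x(s),\theta)$.

Suppose first that $\delta=0$. Coordinates with $\dot x_i(s)<0$ lie below $e_i(\theta)$ just after time $s$. The others satisfy $\int_s^t\dot x_i^-=o(t-s)$. By (\ref{transfer}), $X(x(t),\theta)\le W[s,t]+o(t-s)\le2W[s,t]$ for $t$ slightly larger than $s$. As $A\ge2$, this gives $\Phi(t)\le\Phi(s)$, contrary to (\ref{last}).

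Now suppose that $\delta>0$. Choose $\zeta>\theta$ with $\oneT e(\zeta)=\oneT e(\theta)+M\delta$, and then an index $i$ with $e_i(\zeta)-e_i(\theta)>A\delta$. Note that $x_i(s)<e_i(\zeta)$. Let $t\ge s$ be the first time at which one of the following holds:
\[
\text{(a) }X(x(t),\zeta)\le\delta/2,\qquad\text{(b) }W[s,t]=\delta,\qquad\text{(c) }x_i(t)=e_i(\zeta),\qquad\text{(d) }t=T .
\]
By (A), the path $x\vee e(\zeta)$ has length at most $2C\delta$ on $[s,t]$. If $t>s$, divide $[s,t]$ into at most $\lceil4nC\rceil$ nondegenerate intervals, on each of which this length is at most $\delta/(2n)$. At the left end of each interval, some coordinate $x_j$ exceeds $e_j(\zeta)$ by more than $\delta/(2n)$. That coordinate stays above $e_j(\zeta)$ on the interval, so (B) applies there to $x\vee e(\theta)$. If the excess over $\theta$ is $Y$ at the left end, it is therefore at most $Y+C_1(Y+\delta)$ at the right end. Consequently
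\[
X(x(t),\theta)\le A\delta .
\]
This rules out (c). In case (a), $V(x(t))\le\oneT e(\theta)+3M\delta<V(x(s))$. In case (b), $V(x(t))\le\oneT e(\theta)+KA\delta<V(x(s))+KAW[s,t]$. Both give $\Phi(t)<\Phi(s)$, which is impossible by (\ref{last}). In case (d), $\oneT x(T)\le\oneT e(\theta)+A\delta\le V(x(s))$, and so $c^*\le c$. This last contradiction proves (\ref{goal}).

Since $C_2\ge1+C$, the induction hypothesis shows that (\ref{growth}) also holds in lower dimensions.

\emph{Step 3: no coordinate climbs through many scales.} Call a transfer path on $[s,t]$ a \emph{$(\gamma,\lambda,N)$-climb} if there are an index $i$, levels $\zeta_0\le\dots\le\zeta_N$, and positive numbers $r_0,\dots,r_N$ with $r_{l+1}\le\lambda r_l$, such that
\begin{gather*}
W[s,t]\le r_N,\qquad x_i(s)\le e_i(\zeta_0),\\
x_i(t)\ge e_i(\zeta_l)+\gamma r_l\quad\text{and}\quad\max_{[s,t]}X(x(\cdot),\zeta_l)\le r_l\qquad\text{for }l=0,\dots,N .
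\end{gather*}
We claim that for each $k\le n$ and $\gamma\in(0,1]$ there are $\lambda\in(0,1)$ and $N\ge1$ such that no $(\gamma,\lambda,N)$-climb exists in dimension $k$, for any ladder.

For $k=1$, a climb satisfies $\gamma r_0\le W[s,t]\le r_N$, so $N=1$ and $\lambda=\gamma/2$ suffice. Let $k\ge2$, and assume the claim in dimension $k-1$. Let $(\lambda_1,N_1)$ and $(\lambda_2,N_2)$ be the pairs it provides for $\gamma/2$ and for $\gamma'=\gamma/(2kC_2)$. Put
\[
q=N_1+1,\qquad N=q+k(N_2+1),\qquad\lambda=\min\Big\{\lambda_1,\lambda_2,\frac{\gamma}{2C_2},\frac1{1+2\kappa C}\Big\}.
\]
Suppose that a $(\gamma,\lambda,N)$-climb exists, and let $t'$ be the first time at which $x_i=e_i(\zeta_q)$. For $q\le l<N$, inequality (\ref{growth}) on $[t',t]$ gives
\[
\gamma r_l\le C_2\big(X(x(t'),\zeta_l)+\lambda r_l\big).
\]
Hence $x_j(t')\ge e_j(\zeta_l)+\gamma'r_l$ for some $j$, and necessarily $j\ne i$. One index $j$ serves for at least $N_2+1$ of these values of $l$.

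This coordinate satisfies $x_j>e_j(\zeta_q)$ throughout $[s,t']$. Indeed, suppose that $x_j(s')\le e_j(\zeta_q)$ at some time $s'$ in that interval. On $[s',t']$, the path $x\vee e(\zeta_q)$ has constant $i$th coordinate. Deleting it leaves a $(\gamma',\lambda_2,N_2)$-climb in dimension $k-1$, which is impossible.

Thus $x\wedge e(\zeta_q)$ has constant $j$th coordinate on $[s,t']$. By (A), its total input there is at most
\[
r_N+\kappa C(r_q+r_N)\le(1+2\kappa C)r_q\le r_{N_1}.
\]
For $l\le N_1$, its $i$th coordinate ends at
\[
e_i(\zeta_q)\ge x_i(t)-r_q\ge e_i(\zeta_l)+\gamma r_l/2 .
\]
Deleting coordinate $j$ leaves a $(\gamma/2,\lambda_1,N_1)$-climb in dimension $k-1$. This contradiction proves the claim.

\emph{Step 4: a bound on the oscillation.} Let $\underline x$ and $\overline x$ be the componentwise minimum and maximum of the path, and let $\osc=|\overline x-\underline x|_1$. We prove that
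\begin{equation}\label{oscb}
\osc\le C_3(\Delta+W).
\end{equation}
Assume that $\osc>0$. Append to $x$ the segment from $x(T)$ to $x(0)$, with input $|\dot x^+|_1$. Run through the resulting closed path twice. This gives a transfer path with the same $\underline x$ and $\overline x$ and with total input $2(\Delta+W)$.

Choose $Z>0$ so that $e(-Z)<\underline x$ and $e(Z)>\overline x$ in every coordinate. Replace $e$ on $[-Z,Z]$ by $(e\vee\underline x)\wedge\overline x$, and continue it with derivative $\one$ outside this interval. Condition (\ref{transfer}) is preserved, since $\dot x_i=0$ almost everywhere on $\{x_i=\underline x_i\}$. For the new ladder, $|\overline x-e(\zeta)|_1$ decreases continuously from $\osc$ to $0$ on $[-Z,Z]$.

Take $\lambda$ and $N$ from Step 3 for $k=n$ and $\gamma=1/n$. For $0\le l<n(N+1)$, choose $\zeta_l\in[-Z,Z]$ with $|\overline x-e(\zeta_l)|_1=r_l:=\lambda^l\osc$. Some index $i$ satisfies $\overline x_i\ge e_i(\zeta_l)+r_l/n$ for at least $N+1$ values of $l$. The doubled path has a portion on which $x_i$ goes from $\underline x_i$ to $\overline x_i$. This portion would be a $(1/n,\lambda,N)$-climb if $2(\Delta+W)\le\lambda^{n(N+1)}\osc$. Hence (\ref{oscb}) holds with $C_3=2\lambda^{-n(N+1)}$.

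\emph{Step 5: from oscillation to length.} Return to the original path and ladder, and fix a time $s$. Choose levels $\theta_i$ with $e_i(\theta_i)=x_i(s)$, and number the coordinates so that $\theta_1\ge\dots\ge\theta_n$. For $t\ge s$, put $d=x(s)-x(t)$. In the path $x\vee e(\theta_j)$ on $[s,t]$, only the coordinates $l<j$ can have a net drop. Thus (\ref{oscb}) gives
\[
d_j^-\le C_3\Big(\sum_{l<j}d_l^++W[s,t]\Big).
\]
Let $B=4nC_3$ and $\nu_j=B^{n-j}$. Then $\nu_l-1\ge C_3\sum_{j>l}(\nu_j+1)$ for every $l$, and so
\[
\nu^{\rm T}d-|d|_1=\sum_l(\nu_l-1)d_l^+-\sum_j(\nu_j+1)d_j^-\ge-2nB^nC_3W[s,t].
\]
Write $\nu(s)$ for the vector $\nu$ in the original numbering. It takes at most $n!$ values. Another application of (\ref{oscb}) gives
\begin{equation}\label{cone}
\osc[s,t]\le C_3\,\nu(s)^{\rm T}\big(x(s)-x(t)\big)+C_4W[s,t]\qquad\text{for all }t\ge s .
\end{equation}

Take any partition $0=t_0<\dots<t_J=T$, and group the indices $k<J$ according to the value of $\nu(t_k)$. Let $k'$ be the next index in the group of $k$, or $J$ if there is none. Then $|x(t_{k+1})-x(t_k)|_1\le\osc[t_k,t_{k'}]$. Within each group the right-hand sides of (\ref{cone}) telescope. Therefore
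\[
\sum_{k<J}|x(t_{k+1})-x(t_k)|_1\le n!\,\big(C_3B^n\osc[0,T]+C_4W\big).
\]
Taking the supremum over partitions and using (\ref{oscb}) completes the induction.
\end{IEEEproof}

\begin{remark}
The last paragraph of Step 5 adapts the finite-direction argument used to bound the length of self-contracted curves; see \cite{MP} and \cite[Theorem 3.5]{DDD}. Arc length was used as a test for semistability by Bhat and Bernstein \cite{BB}. Inequality (\ref{CT}) below is a form of the relation between order preservation and $\ell^1$ contraction found by Crandall and Tartar \cite{CT}.
\end{remark}

The main theorem follows.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and \ref{A2} hold. Suppose that $F$ satisfies (\ref{mass}) and has at least one zero. There is a constant $\Lambda$, depending only on $n$ and $Lh$, such that for every equilibrium $p$, every $t_0\ge0$, and every $\phi\in\mathcal C$,
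\begin{equation}\label{bound}
|x(t)-p|\le\Lambda\|\phi-p\|\qquad\text{for all }t\ge t_0 .
\end{equation}
Moreover, every solution of (\ref{DS}) converges to an equilibrium. In particular, (\ref{DS}) is semistable in the large.
\end{theorem}

\begin{IEEEproof}
Translate so that $p=0$, and let $\delta=\|\phi\|$. With $\kappa$ and $H$ as in Lemma~\ref{dom}, let $u(t)=S^\kappa_tP_H(\delta\one)$. Then $u\ge0$ and $|u(0)|\le e^{2nLh}\delta$. Fix $T>0$, and choose $r>0$ with $u\le r\one$ on $[0,T]$. We construct a ladder for which $u$ is a transfer path with small input.

Let $\varepsilon>0$ be such that $r/\varepsilon$ is an integer. Build a staircase from $0$ to $r\one$ as follows. At the current vertex $y$, choose among the indices with $y_i<r$ one for which $F_i(y)$ is largest, and increase that coordinate by $\varepsilon$. We claim that along the whole staircase
\begin{equation}\label{flux}
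\sum_{i:\,y_i<r}F_i(y)^+\le2nL\varepsilon .
\end{equation}
This holds at $y=0$. Suppose that the chosen index has $F_i(y)<L\varepsilon$. Then every term in the sum stays below $2L\varepsilon$ during the step. Suppose instead that $F_i(y)\ge L\varepsilon$. Then $F_i$ stays nonnegative during the step. The other components of $F$ do not decrease, and by (\ref{mass}) their total increase is at most the decrease of $F_i$. So the sum does not increase. This proves (\ref{flux}).

Parametrize the staircase by arc length as $e(\zeta)$, $\zeta\in[0,nr]$, and continue it with derivative $\one$ outside this interval. Fix a level and a time in $[0,T]$. Write $e=e(\zeta)$ and $I=\{i:u_i>e_i\}$. Cooperativity and (\ref{mass}) give
\begin{equation}\label{CT}
\sum_{i\in I}F_i(u)\le\oneT F(u\vee e)-\sum_{i\notin I}F_i(u\vee e)\le\oneT F(e)-\sum_{i\notin I}F_i(e)=\sum_{i\in I}F_i(e).
\end{equation}
For $\zeta\in[0,nr]$, the right-hand side is at most $2nL\varepsilon$ by (\ref{flux}), since $e_i<r$ for $i\in I$. For $\zeta>nr$, the set $I$ is empty. For $\zeta<0$, it contains every index, and $\oneT F(u)\le\oneT F(0)=0$. Since $\dot u_i^+-\kappa\dot u_i^-=\kappa F_i(u)$, the path $u$ is a transfer path with constant input $2\kappa nL\varepsilon$.

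Its net drop is at most $|u(0)|_1$, because $u\ge0$. Lemma~\ref{length} gives
\[
\int_0^T|\dot u|_1\le C(n,\kappa)\big(|u(0)|_1+2\kappa nL\varepsilon T\big).
\]
Let $\varepsilon\to0$ and then $T\to\infty$. We obtain $|u(t)|\le\Lambda\delta$ for all $t\ge0$, where
\[
\Lambda=\big(1+nC(n,\kappa)\big)e^{2nLh},\qquad\kappa=2n(1+2Lh).
\]
By Lemma~\ref{dom}, $x(t)\le\Lambda\delta\one$. Reflection preserves (\ref{mass}) and gives the lower bound. This proves (\ref{bound}).

Thus all solutions are bounded and all equilibria are uniformly Lyapunov stable. An expanding box would satisfy $\oneT F(a)<0<\oneT F(b)$, contrary to (\ref{mass}). Convergence now follows from Lemma~\ref{conv}.
\end{IEEEproof}

\begin{corollary}\label{network}
In (\ref{net}), let the functions $\sigma_{ij}:\R\to\R$, including the outflows $\sigma_{0i}$, be nondecreasing and globally Lipschitz, and let them vanish at $0$. Let the delays be nonnegative, bounded, and measurable. Then every equilibrium is uniformly Lyapunov stable, and every solution converges to an equilibrium. Nonnegative histories give nonnegative solutions.
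\end{corollary}

\begin{IEEEproof}
Take the undelayed terms as $f$ and the delayed terms as $g$. Assumption~\ref{A2} holds, $F(0)=0$, and $\oneT F(x)=-\sum_i\sigma_{0i}(x_i)$ is nonincreasing. Theorem~\ref{main} applies, and nonnegativity follows from Lemma~\ref{comp}.
\end{IEEEproof}

\begin{remark}
Corollary~\ref{network} allows any directed graph, and flow laws with dead zones or saturation. For nondecreasing couplings $g_k$, Theorem~\ref{main} gives the semistability conclusion of \cite[Theorem 3.4]{Hui} without four of its hypotheses: Lyapunov stability, convergence of the delays, the quadratic inequalities, and the requirement that the equilibria be the multiples of $\one$. That theorem does not assume monotone couplings, and we make no claim in the nonmonotone case. By rescaling the coordinates, $\one$ in (\ref{mass}) may be replaced by any vector of positive weights; $\Lambda$ then also depends on the weights.
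\end{remark}

\begin{example}
The limit depends on the whole delay signal, even when the delays converge. Two agents with equal histories, unit coupling, and a common delay reduce to $\dot x(t)=-x(t)+x(t-\tau(t))$. Take $t_0=0$. For $\tau\equiv h$, the quantity $x(t)+\int_{t-h}^tx$ is conserved, and the limit is $(\phi(0)+\int_{-h}^0\phi)/(1+h)$. If $\tau$ vanishes on $[0,h]$ and then increases continuously to $h$, we have $x(t)=\phi(0)$ for all $t\ge0$. Hence the constant-delay formula for the limit, which is stated for convergent delays in \cite[Corollary 3.1 and Theorem 3.4]{Hui}, does not hold in that generality.
\end{example}

\section{Conclusion}

Globally Lipschitz monotone compartmental systems with an equilibrium remain semistable under arbitrary bounded measurable delays, although such delays can destroy the balance of mass. For general cooperative Lipschitz fields, semistability in the large of all delay realizations is decided by a one-parameter family of ordinary differential equations together with the absence of expanding boxes. Semistability of the delay-free equation alone does not decide it. Our overshoot constant grows very rapidly with the dimension, and we have not determined its true order. We also do not know whether Theorem~\ref{main} extends to cooperative systems that are nonexpansive in an arbitrary norm.

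\begin{thebibliography}{99}

\bibitem{Hui} Q. Hui, ``Semistability of nonlinear systems having a continuum of equilibria and time-varying delays,'' Texas Tech University, Tech. Rep. CSEL-01-10, 2010.

\bibitem{MKO} H. Maeda, S. Kodama, and Y. Ohta, ``Asymptotic behavior of nonlinear compartmental systems: Nonoscillation and stability,'' \emph{IEEE Trans. Circuits Syst.}, vol. 25, 1978.

\bibitem{LA} R. M. Lewis and B. D. O. Anderson, ``Insensitivity of a class of nonlinear compartmental systems to the introduction of arbitrary time delays,'' \emph{IEEE Trans. Circuits Syst.}, vol. 27, 1980.

\bibitem{GE} I. Gy\H{o}ri and J. Eller, ``Compartmental systems with pipes,'' \emph{Math. Biosci.}, vol. 53, 1981.

\bibitem{CHHR} V. Chellaboina, W. M. Haddad, Q. Hui, and J. Ramakrishnan, ``On system state equipartitioning and semistability in network dynamical systems with arbitrary time-delays,'' \emph{Syst. Control Lett.}, vol. 57, 2008.

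\bibitem{MNO} V. Mu\~noz-Villarragut, S. Novo, and R. Obaya, ``Neutral functional differential equations with applications to compartmental systems,'' \emph{SIAM J. Math. Anal.}, vol. 40, 2008.

\bibitem{PC} A. V. Proskurnikov and G. Calafiore, ``New results on delay robustness of consensus algorithms,'' arXiv:2009.02714, 2020.

\bibitem{LYW} X. Liu, W. Yu, and L. Wang, ``Stability analysis for continuous-time positive systems with time-varying delays,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.

\bibitem{FCJ} H. R. Feyzmahdavian, T. Charalambous, and M. Johansson, ``Asymptotic stability and decay rates of homogeneous positive systems with bounded and unbounded delays,'' \emph{SIAM J. Control Optim.}, vol. 52, 2014.

\bibitem{FBJ} H. R. Feyzmahdavian, B. Besselink, and M. Johansson, ``Stability analysis of monotone systems via max-separable Lyapunov functions,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.

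\bibitem{HV} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. New York: Springer, 1993.

\bibitem{Smith} H. L. Smith, \emph{Monotone Dynamical Systems}. Providence, RI: Amer. Math. Soc., 1995.

\bibitem{MP} P. Manselli and C. Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geom. Dedicata}, vol. 38, 1991.

\bibitem{DDD} A. Daniilidis, R. Deville, and E. Durand-Cartagena, ``Metric and geometric relaxations of self-contracted curves,'' \emph{J. Optim. Theory Appl.}, vol. 182, 2019; arXiv:1802.09637.

\bibitem{BB} S. P. Bhat and D. S. Bernstein, ``Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria,'' \emph{Math. Control Signals Syst.}, vol. 22, 2010.

\bibitem{CT} M. G. Crandall and L. Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol. 78, 1980.

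\end{thebibliography}

\end{document}
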